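# Exact Convergence Rates of the Regularized Euclidean Residual Algorithm at Corank-One Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Regularized Euclidean Residual algorithm is analysed near a root of a smooth system at which the Jacobian has a one-dimensional null space. The root has finite order $d$ (its multiplicity, for a square system), and the residual vanishes to order $q\le d$ along the null space. Suppose that the subproblems are solved accurately, that the optional second regularisation is not used, and that very successful iterations reduce the regularisation weight by a fixed factor. It is proved that a run converging to the root then reaches a residual $\epsilon$ in $O(\epsilon^{-2(d-q)/(3d)}+|\log\epsilon|)$ iterations. This exponent is at most two thirds of the one given by the Łojasiewicz inequality. If $q<d$, no steps or weights permitted by the algorithm improve it on runs that follow the valley of the residual. With exact steps and the above update, runs started close enough to the root in almost every direction are of this kind. With accurate steps, the second regularisation and $d\ge3$, such runs need of order $\epsilon^{-(d-2)/d}$ successful iterations. The exponents are also established for a class of roots of higher corank.

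**Keywords:** Nonlinear least-squares, singular roots, adaptive regularisation, rate of convergence, lower bounds.

## 1 Introduction

A smooth system of equations $F(x)=0$, with $F:\mathbb R^n\to\mathbb R^m$, is often solved by minimizing the Euclidean norm $\|F(x)\|$. Nesterov (2007) proposed modelling this norm by the unsquared linearized residual plus a quadratic term. Bellavia, Cartis, Gould, Morini and Toint (2010) developed the idea into the Regularized Euclidean Residual (RER) algorithm, whose model at $x_k$ is

$$m_k(p)=\sqrt{\|F(x_k)+J(x_k)p\|^2+\mu_k\|p\|^2}+\sigma_k\|p\|^2, \tag{1.1}$$

where $J$ is the Jacobian of $F$. They proved global convergence to critical points under a Cauchy condition on the step, and quadratic convergence to roots at which $J$ has full rank when the step is more accurate. Bellavia and Morini (2015) weakened full rank to a local error bound. Global complexity for nondegenerate systems is studied by Yudin and Gasnikov (2026).

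Two features of the RER algorithm have no effect on its quadratic rate. The second regularisation parameter $\mu_k$ may be zero or positive, and the weight $\sigma_k$ is allowed to tend to zero. We ask how fast the algorithm converges to a *singular* root, and whether these features matter there.

Newton's method converges linearly from suitable domains at sufficiently regular singularities (Decker, Keller and Kelley, 1983, Griewank, 1985). So do Levenberg-Marquardt methods under a 2-regularity condition (Izmailov, Kurennoy and Solodov, 2018), which in corank one means a double root. Superlinear rates are available under Hölderian error bounds with exponent close enough to one (Ahookhosh, Aragón Artacho, Fleming and Vuong, 2019; see also Symoens, Rahimi and Ahookhosh, 2025, and Lee and Wright, 2026).

At roots of higher order $d$, the general tool is the Łojasiewicz inequality (Attouch and Bolte, 2009, Ahookhosh et al., 2019). Applied to $\|F\|$, it bounds the number of iterations needed to reach $\|F\|\le\epsilon$ by

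$$O\big(\epsilon^{-(d-2)/d}\big). \tag{1.2}$$

Purpose-built methods can be much faster (Davis, Drusvyatskiy and Jiang, 2024, Karapetyants, Kolmogorov and Zapata, 2026). However, we know of no improvement on (1.2) for the RER algorithm or related adaptive Gauss-Newton methods, and of no lower bound valid for all their parameter updates.

We determine the rate at corank-one roots of finite order, and at a class of roots of higher corank. For accurate steps and $d\ge3$, the bound (1.2) is exact when $\mu_0>0$ or when $\sigma_k$ is kept away from zero. If instead $\mu_0=0$ and very successful iterations reduce $\sigma_k$ by a fixed factor, the count is of exact order

$$\epsilon^{-2(d-q)/(3d)}. \tag{1.3}$$

Here $q<d$ is the order of vanishing of $F$ along the null space of the Jacobian; if $q=d$, the count is $O(|\log\epsilon|)$. Moreover, (1.3) is a lower bound for every admissible choice of steps and weights. The lower bounds concern runs that follow the valley of $\|F\|$. Some such restriction is necessary, and we show that it is typically met when steps are exact. For the system

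$$F(\xi,y)=(y-\xi^2,\ \xi^3), \tag{1.4}$$

which has $d=3$ and $q=2$, the error on these runs is of order $k^{-3/2}$ if $\mu_0=0$ and $k^{-1}$ if $\mu_0>0$.

Our coordinates are those of the Lyapunov-Schmidt reduction, used much as Davis et al. (2024) use their "ravine". The difficulty that straight steps leave a curved valley is familiar from Maratos (1978) and from Transtrum, Machta and Sethna (2011). The closest observation is numerical. On a nonsingular test problem, Brooks (2023) found Levenberg-Marquardt iteration counts growing like the power $0.660$ of the anisotropy of the valley, where a width argument predicted $1/2$. This agrees with the factor $2/3$ in (1.3), although our theorems do not cover that experiment.

Section 2 describes the algorithm and the roots considered. Section 3 proves the lower bound using only the Cauchy condition. Section 4 gives the matching results for accurate steps, and Section 5 bounds the asymptotic constant. Conclusions are drawn in Section 6.

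A subscript $k$ indicates evaluation at $x_k$, and is dropped in proofs that concern one iteration. We set $g=J^TF$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of the point, the iteration and $\epsilon$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 The method and the root

Throughout, $F$ is infinitely differentiable and $x^*$ is a root at which $J(x^*)$ has a nontrivial null space. The dimension of this space is the *corank*.

### 2.1 The algorithm

We use the algorithm of Bellavia et al. (2010) with zero stopping tolerances.

> **Algorithm 2.1: RER**
>
> Choose $x_0$, $\sigma_0>0$, $\mu_0\ge0$, $0<\eta_1<\eta_2<1$, $1<\gamma_1\le\gamma_2$ and $\gamma_3>0$. For $k=0,1,\dots$, while $g_k\ne0$:
>
> **Step 1.** Find $p_k$ with $m_k(p_k)\le\min_{\alpha\ge0}m_k(-\alpha g_k)$.
>
> **Step 2.** Let $\Delta_k=\|F_k\|-m_k(p_k)$ and $\rho_k=(\|F_k\|-\|F(x_k+p_k)\|)/\Delta_k$.
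>
> **Step 3.** If $\rho_k\ge\eta_1$, set $x_{k+1}=x_k+p_k$ and $\mu_{k+1}=\min[\mu_k,\gamma_3\|F_{k+1}\|]$. Otherwise leave both unchanged.
>
> **Step 4.** Choose $\sigma_{k+1}$ in $(0,\sigma_k]$ if $\rho_k\ge\eta_2$, in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ otherwise.

An iteration is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$. The only result we import is Lemma 3.3 of Bellavia et al. (2010), which states that, if $g_k\neq0$,

$$\Delta_k\ge\frac{\|g_k\|^2}{4\|F_k\|}\min\left[\frac1{2\sigma_k\|F_k\|},\frac1{\|J_k^TJ_k+\mu_kI\|}\right]. \tag{2.1}$$

In particular $\|F_k\|$ is non-increasing, and $\mu_k=\min[\mu_0,\gamma_3\|F_k\|]$ after the first success.

Let $2L$ be a Lipschitz constant for $J$ on the ball of radius 2 about $x^*$. If $\|x_k-x^*\|\le1$ and $\|p_k\|\le1$, then

$$\|F(x_k+p_k)\|\le m_k(p_k)+(L-\sigma_k)\|p_k\|^2. \tag{2.2}$$

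Since $\sigma_k\|p_k\|^2\le\|F_k\|$, an iteration near $x^*$ with $\sigma_k\ge\max[1,L]$ is very successful. Hence $\sigma_k$ has an upper bound $\sigma_{\max}$ on any run converging to $x^*$. As long as all iterates have been near $x^*$, one may take $\sigma_{\max}=\max[\sigma_0,\gamma_2,\gamma_2L]$.

Let $K(\epsilon)$ be the number of iterations with $\|F_k\|>\epsilon$, and $N(\epsilon)$ the number of these that are successful. Suppose that, for some $\gamma_4\in(0,1)$,

$$\sigma_{k+1}\ge\gamma_4\sigma_k\quad\text{for all }k. \tag{2.3}$$

Then $\sigma_0\gamma_4^{N}\gamma_1^{K-N}\le\sigma_{\max}$, and so

$$N(\epsilon)\le K(\epsilon)\lesssim N(\epsilon)+1. \tag{2.4}$$

### 2.2 Coordinates at a singular root

The algorithm is invariant under translations and orthogonal changes of variables. We may therefore take $x^*=0$ and $x=(\xi,y)$, where the null space of $J(0)$ is $\{y=0\}$. The matrix $A=\partial_yF$ has full column rank near the origin, and the Hessian of $\frac12\|F\|^2$ at the origin is $\mathrm{diag}(0,A(0)^TA(0))$.

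By the implicit function theorem, $\|F(\xi,\cdot)\|$ has a unique small minimizer $\psi(\xi)$ for small $\xi$. The function $\psi$ is smooth, with $\psi(0)=0$ and $D\psi(0)=0$. Its graph is the floor of the valley. Define

$$\varphi(\xi)=F(\xi,\psi(\xi)),\qquad r=\|\varphi(\xi)\|,\qquad w=y-\psi(\xi),\qquad e=\sqrt{\|F\|^2-r^2}.$$

Since $A(\xi,\psi(\xi))^T\varphi(\xi)=0$, Taylor's theorem in $y$ gives, as $x\to0$,

$$e=(1+o(1))\|A(0)w\|\asymp\|w\|\asymp\|A^TF\|\le\|g\|. \tag{2.5}$$

The next assumption is in force for the rest of the paper.

**Assumption 2.1** *There is an integer $d\ge2$, the order of the root, such that $r(\xi)\asymp\|\xi\|^d$ near zero.*

In corank one this only says that some derivative of $\varphi$ at zero is nonzero. It then holds at every isolated root of an analytic system, and $d$ is the usual multiplicity if $m=n$.

Let $P$ be the first nonzero homogeneous term in the Taylor series of $F(\xi,0)$, and let $q$ be its degree. Because $\|F(\xi,0)\|\asymp\|\xi\|^d+\|\psi(\xi)\|$, we have $2\le q\le d$ and

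$$\psi(\xi)=O(\|\xi\|^q),\qquad A(0)\psi(\xi)=-P(\xi)+O(\|\xi\|^{q+1})\ \text{ if }q<d. \tag{2.6}$$

We set

$$\beta=\tfrac23(d-q),\qquad \chi=d-2-\beta\ge0,\qquad \delta=\|F\|^{1/d}.$$

Let $G(\xi,w)=F(\xi,\psi(\xi)+w)$, so that $G(\xi,0)=\varphi(\xi)$ and $\partial_wG=A$. Assumption 2.1 and (2.5) give

$$\begin{gathered}\|x\|\lesssim\delta,\qquad\|w\|\lesssim\delta^d,\\ \|\partial_\xi G\|\lesssim\|\xi\|^{d-1}+\|w\|\lesssim\delta^{d-1},\qquad\|\partial_\xi^2G\|\lesssim\|\xi\|^{d-2}+\|w\|.\end{gathered} \tag{2.7}$$

Every step can be written as $p=Zt+(0,u)$, where $Zt=(t,D\psi(\xi)t)$. Then $JZ=\partial_\xi G$, and the linearized residual is

$$R=F+Jp=F+\partial_\xi G\,t+Au. \tag{2.8}$$

Marking quantities at $x+p$ with a plus sign, we have

$$\xi^+=\xi+t,\qquad w^+=w+u-\Psi,\qquad\Psi=\psi(\xi+t)-\psi(\xi)-D\psi(\xi)t. \tag{2.9}$$

Below, $\mathcal U$ is a sufficiently small ball about the origin. Its radius is reduced finitely many times, depending on $F$, on $\sigma_{\max}$ and on the constants in the algorithm and assumptions.

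**Lemma 2.1** *For $x\in\mathcal U$ there is a vector $\bar p$ with $\|\bar p\|\lesssim\delta$ and $\|F+J\bar p\|\le\frac12\|F\|$. Consequently $\|g\|\gtrsim\delta^{2d-1}$.*

**Proof.** Take $t=-\xi/d$ and $u=-w$. Taylor's theorem gives $F-Aw=\varphi+O(\|w\|^2)$. Euler's identity for the leading term of $\varphi$ gives $\partial_\xi G\,\xi/d=\varphi+O(\delta^{d+1})$. Thus $F+J\bar p=O(\delta^{d+1})$ by (2.8). The last claim follows from $\langle g,\bar p\rangle\le-\frac12\|F\|^2$. □

## 3 A limit on the speed of convergence

In this section the steps and weights are arbitrary, subject only to Algorithm 2.1. Define the *valley*

$$\mathcal V=\{x\ :\ \|F(x)\|<\|\xi\|^{d-1/2}\}.$$

A *valley run* is a run that converges to $x^*$ and has $x_k\in\mathcal V$ for infinitely many $k$. We first show that a successful iteration must make progress in proportion to the height above the valley floor.

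**Lemma 3.1** *There are $\kappa_e,\theta\in(0,1)$ such that every successful iteration with $x_k\in\mathcal U$ satisfies*

$$\|F_k\|^2-\|F_{k+1}\|^2\gtrsim\|g_k\|^2,\qquad\|F_k\|^2-\|F_{k+1}\|^2\ge\kappa_ee_k^2. \tag{3.1}$$

*If also $e_k\ge r_k$, which is the case when $x_k\notin\mathcal V$, then $\|F_{k+1}\|\le\theta\|F_k\|$.*

**Proof.** The left-hand side in (3.1) is at least $\eta_1\|F_k\|\Delta_k$, so both bounds follow from (2.1) and (2.5). If $e_k\ge r_k$, then $e_k^2\ge\frac12\|F_k\|^2$, and we may take $\theta^2=1-\kappa_e/2$. Outside $\mathcal V$ we have $r\lesssim\|\xi\|^{1/2}\|F\|$, which gives $e\ge r$ in $\mathcal U$. □

The model restricts how far a step may depart from the tangent to the valley.

**Lemma 3.2** *Let $x\in\mathcal U$ and $\|R\|\le\|F\|$. Then $\|u\|\lesssim\delta^d+\delta^{d-1}\|t\|$. If also $\|t\|\lesssim\delta$, then*

$$\|u\|^2\lesssim e^2+\delta^{2d-1}\|t\|. \tag{3.2}$$

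**Proof.** By (2.7) and (2.8), $\|u\|\lesssim\|Jp\|+\delta^{d-1}\|t\|$. The first claim follows because $\|Jp\|\le2\|F\|$. Moreover, by (2.5),

$$\|Jp\|^2\le-2\langle F,Jp\rangle\lesssim\delta^{2d-1}\|t\|+e\|u\|.$$

If $\|t\|\lesssim\delta$, we obtain $\|u\|^2\lesssim\delta^{2d-1}\|t\|+e\|u\|$, which implies (3.2). □

The lower bound requires the valley to be curved.

**Assumption 3.1** *We have $q<d$ and, whenever $\|\xi'\|\le\|\xi\|$,*

$$\|P(\xi')-P(\xi)-DP(\xi)(\xi'-\xi)\|\gtrsim\|\xi\|^{q-2}\|\xi'-\xi\|^2.$$

In corank one the inequality is automatic. Indeed,

$$z^q-1-q(z-1)=(z-1)^2\sum_{j=0}^{q-2}(q-1-j)z^j, \tag{3.3}$$

and the sum is at least one on $[-1,1]$; for negative $z$ it alternates with decreasing terms. In any corank, the assumption holds if $q=2<d$ and $P$ vanishes only at zero.

**Lemma 3.3** *Let Assumption 3.1 hold, and let iteration $k$ be successful with $x_k,x_{k+1}\in\mathcal U$. If $\|\xi_{k+1}\|\le\|\xi_k\|$, then*

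$$\|\xi_k\|^{2q-4}\|t_k\|^4\lesssim e_k^2+e_{k+1}^2+\delta_k^{2d-1}\|t_k\|. \tag{3.4}$$

*Moreover, there is a constant $\kappa_s$ such that, if $x_k\in\mathcal V$,*

$$\|\xi_{k+1}\|\ge\big(1-\kappa_s\|\xi_k\|^{1/4}\big)\|\xi_k\|. \tag{3.5}$$

**Proof.** We may suppose that $\|\xi^+\|\le\|\xi\|$, since otherwise (3.5) is trivial. Then $\|t\|\le2\|\xi\|\lesssim\delta$. By (2.6), the second derivative of $A(0)\psi+P$ is $O(\|\xi\|^{q-1})$ between $\xi$ and $\xi^+$. Assumption 3.1 therefore gives $\|\Psi\|\gtrsim\|\xi\|^{q-2}\|t\|^2$. Since $\Psi=w+u-w^+$, (3.4) follows from (2.5) and (3.2).

The right-hand side of (3.4) is $O(\|F\|^2)$. In $\mathcal V$ this yields $(\|t\|/\|\xi\|)^4\lesssim\|\xi\|^{2d-1-2q}\le\|\xi\|$, and hence (3.5). □

Property (3.5) keeps the iterates in the valley. Let $H=\|F\|/\|\xi\|^d$, and note that $H\gtrsim1$.

**Lemma 3.4** *There is a constant $\bar H$ with the following property. Suppose that iteration $k$ is successful, that $x_k\in\mathcal U\cap\mathcal V$ and $x_{k+1}\in\mathcal U$, and that (3.5) holds. Then $x_{k+1}\in\mathcal V$ and $H_{k+1}\le\max[\theta^{1/2}H_k,\bar H]$.*

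**Proof.** By (3.5), we may reduce $\mathcal U$ so that $(\|\xi_k\|/\|\xi_{k+1}\|)^d\le\min[2,\theta^{-1/2}]$. If $e_k\ge r_k$, Lemma 3.1 shows that both $H$ and $\|F\|/\|\xi\|^{d-1/2}$ are multiplied by at most $\theta^{1/2}$.

If $e_k<r_k$, then $H_{k+1}\le2H_k\le2\sqrt2\,r_k/\|\xi_k\|^d$, which is at most a constant $\bar H$. For small $\mathcal U$ we then have $H_{k+1}\|\xi_{k+1}\|^{1/2}<1$, that is, $x_{k+1}\in\mathcal V$. □

**Lemma 3.5** *Consider a valley run on which (3.5) holds at all sufficiently late successful iterations with $x_k\in\mathcal V$. Then $x_k\in\mathcal V$ and $\|x_k\|\asymp\|\xi_k\|\asymp\delta_k$ for large $k$. Furthermore, there is an $M>1$ such that, for small $\epsilon$,*

$$\sum_{k\in\mathcal S_\epsilon}\|t_k\|\gtrsim\epsilon^{1/d}, \tag{3.6}$$

*where $\mathcal S_\epsilon$ is the set of successful iterations with $\epsilon<\|F_k\|\le M\epsilon$ and $\|\xi_{k+1}\|\le\|\xi_k\|$.*

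**Proof.** A valley run has infinitely many successful iterations. Lemma 3.4 thus gives $x_k\in\mathcal V$ and $H_k\le\bar H$ for large $k$. With (2.7), this proves the first claim. With (3.5), it also gives $\|F_{k+1}\|\gtrsim\|F_k\|$.

Hence the first iterate with $\|F_k\|\le M\epsilon$ has $\|\xi_k\|\ge c(M\epsilon)^{1/d}$, while the first with $\|F_k\|\le\epsilon$ has $\|\xi_k\|\le C\epsilon^{1/d}$. The constants $c$ and $C$ do not depend on $M$. Choosing $M>1$ with $cM^{1/d}\ge2C$ gives (3.6). □

We may now prove the lower bound.

**Theorem 3.6** *Let Assumption 2.1 hold, and consider any run of Algorithm 2.1 that converges to $x^*$.*

*i) If it is not a valley run, then $N(\epsilon)=O(|\log\epsilon|)$.*

*ii) If it is a valley run and Assumption 3.1 holds, then, for small $\epsilon$,*

$$N(\epsilon)\gtrsim\epsilon^{-2(d-q)/(3d)}.$$

**Proof.** Part i) follows from Lemma 3.1. For part ii), Lemma 3.3 allows us to apply Lemma 3.5. Let $h=\epsilon^{1/d}$ and $D=\sum_{\mathcal S_\epsilon}\|t_k\|$, so that $D\gtrsim h$. On $\mathcal S_\epsilon$ we have $\|\xi_k\|\asymp\delta_k\asymp h$.

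Each point $x_{k+1}$ with $k\in\mathcal S_\epsilon$ is the starting point of the next successful iteration. Summing (3.1) therefore gives

$$\sum_{k\in\mathcal S_\epsilon}(e_k^2+e_{k+1}^2)\le\frac{2(M\epsilon)^2}{\kappa_e}\lesssim h^{2d}\lesssim h^{2d-1}D.$$

Summing (3.4) now yields $\sum_{\mathcal S_\epsilon}\|t_k\|^4\lesssim h^{2d-2q+3}D$. By Hölder's inequality,

$$D^4\le|\mathcal S_\epsilon|^3\sum_{k\in\mathcal S_\epsilon}\|t_k\|^4\lesssim|\mathcal S_\epsilon|^3h^{2d-2q+3}D.$$

Since $D\gtrsim h$, we conclude that $N(\epsilon)^3\ge|\mathcal S_\epsilon|^3\gtrsim h^{-2(d-q)}$. □

The first alternative does occur. For $F=(y+y^2-\xi^2,\xi^3)$, exact model minimization preserves the line $\xi=0$, which misses $\mathcal V$.

The proof uses only two properties of accepted steps: $\|F_k+J_kp_k\|\le\|F_k\|$ and the first inequality of (3.1). The theorem therefore holds for any method with these properties.

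## 4 More accurate steps

### 4.1 The step and the model decrease

We now ask for more than the Cauchy condition.

**Assumption 4.1** *There is a constant $\kappa_\omega$ such that, for each $k$, some subgradient $v_k\in\partial m_k(p_k)$ satisfies $\langle v_k,p_k\rangle=0$ and $\|v_k\|\le\kappa_\omega\|F_k\|$.*

This holds for the exact minimizer. It also holds for the Krylov subspace steps of Bellavia et al. (2010, §4.3) with stopping tolerance $\kappa_\omega\|F_k\|$. The two regularisations act through the effective weight

$$\hat\sigma_k=\sigma_k+\mu_k/\|F_k\|.$$

Let $\phi$ be the value of the square root in (1.1) at $p_k$. Assumption 4.1 provides $z$ and $\nu$ such that

$$J^Tz+\nu p=v,\qquad R=\phi z,\qquad\|z\|\le1,\qquad\nu\ge\sigma+\frac{\mu}{m_k(p)}\ge\hat\sigma. \tag{4.1}$$

If $\phi>0$, these are $z=R/\phi$ and $\nu=2\sigma+\mu/\phi$. If $\phi=0$, then $\mu=0$, $\nu=2\sigma$, and $z$ is a subgradient of the norm at zero.

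**Lemma 4.1** *Let Assumption 4.1 hold and $x_k\in\mathcal U$. Then*

$$\Delta\gtrsim\|F\|\min\big[1,\ \delta^{d-2}/\hat\sigma\big], \tag{4.2}$$

$$\|t\|\lesssim\frac{\|\xi\|^{d-1}+\|F\|}{\nu}+\|\xi\|\,\|F\|,\qquad\|p\|\lesssim\|t\|+\|F\|\lesssim\frac{\delta^{d-1}}{\hat\sigma}+\delta^d. \tag{4.3}$$

**Proof.** Let $\alpha\in[0,1]$. Lemma 2.1 gives $\|F+\alpha J\bar p\|\le(1-\alpha/2)\|F\|$. Using $\sqrt{a^2+b}\le a+b/(2a)$, we deduce that

$$m_k(\alpha\bar p)\le(1-\alpha/2)\|F\|+\hat\sigma\alpha^2\|\bar p\|^2.$$

Convexity and Assumption 4.1 give

$$m_k(p)\le m_k(\alpha\bar p)-\alpha\langle v,\bar p\rangle\le m_k(\alpha\bar p)+O(\alpha\delta\|F\|).$$

Thus $\Delta\ge\frac14\alpha\|F\|-C\hat\sigma\alpha^2\delta^2$ in $\mathcal U$. Maximizing over $\alpha$ proves (4.2).

Multiplying the first equation of (4.1) by $Z^T$ and using (2.7) gives $\nu\|Z^Tp\|\lesssim\|\xi\|^{d-1}+\|F\|$. Now $Z^Tp=Z^TZt+D\psi^Tu$ and $Z^TZ\succeq I$, so $\|t\|\le\|Z^Tp\|+C\|\xi\|\,\|u\|$. We insert the first bound of Lemma 3.2 and absorb the small multiple of $\|t\|$ on the left. This proves the bound on $t$, and the bound on $p$ follows from Lemma 3.2 again. □

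### 4.2 Vanishing regularisation

The usual argument, based on (2.2), guarantees success only when $\sigma_k$ is comparable to $L$. The next lemma shows that a weight of order $\delta_k^\chi$ is enough. The reason is that the main part of the linearization error is almost orthogonal to the linearized residual, so it enters only through its square.

**Lemma 4.2** *Let Assumption 4.1 hold and $\mu_0=0$. There is a constant $\kappa_*\ge1$ such that iteration $k$ is very successful whenever $x_k\in\mathcal U$ and $\sigma_k\ge\kappa_*\delta_k^\chi$.*

**Proof.** The implied constants below do not depend on $\kappa_*\ge1$. Let $\ell=\delta^{d-1}/\sigma$, so that

$$\delta^{d-1}\lesssim\ell\le\delta^{1+\beta}/\kappa_*.$$

Lemmas 4.1 and 3.2 and (2.6) give

$$\|F\|\Delta\gtrsim\delta^{2d-1}\ell,\qquad\|p\|\lesssim\ell,\qquad\|u\|\lesssim\delta^d,\qquad\|\Psi\|\lesssim\delta^{q-2}\ell^2\le\delta^d,$$

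where we used $q+2\beta\ge d$. Expand $G$ at $(\xi,w)$ with increment $(t,u-\Psi)$. By (2.7)–(2.9),

$$F^+=R-A\Psi+O(\delta^{d-2}\ell^2+\delta^d\ell),$$

and each of the three terms is $O(\delta^d)$. From (4.1), with $\nu=2\sigma$ and $\phi=\|R\|$,

$$\|A^TR\|\le\|J^TR\|=\|R\|\,\|v-2\sigma p\|\lesssim\delta^{2d-1}. \tag{4.4}$$

Hence $|\langle R,A\Psi\rangle|\lesssim\delta^{2d-1}\ell^2$. Squaring the expansion of $F^+$, we obtain

$$\|F^+\|^2-\|R\|^2\lesssim\delta^{2q-4}\ell^4+\delta^{2d-2}\ell^2+\delta^{2d}\ell\le\big(\kappa_*^{-3}+\kappa_*^{-1}+\delta\big)\,\delta^{2d-1}\ell.$$

For large $\kappa_*$ and small $\mathcal U$, the left-hand side is therefore at most $(1-\eta_2)^2\|F\|\Delta$. Since $\|R\|\le\|F\|-\Delta$ and $\Delta\le\|F\|$, it follows that

$$\|F^+\|^2\le(\|F\|-\Delta)^2+(1-\eta_2)^2\|F\|\Delta\le(\|F\|-\eta_2\Delta)^2.$$

This says that $\rho_k\ge\eta_2$. □

To benefit from this lemma, the algorithm must actually reduce the weight.

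**Assumption 4.2** *There is a $\gamma_0\in(0,1)$ such that $\sigma_{k+1}\le\max[\gamma_0\sigma_k,\|g_k\|]$ at very successful iterations.*

This covers $\sigma_{k+1}=\gamma_0\sigma_k$. It also covers the rule $\sigma_{k+1}=\min[\sigma_k,\|g_k\|]$ used in the experiments of Bellavia et al. (2010), without its machine-precision safeguard.

**Theorem 4.3** *Let Assumptions 2.1, 4.1 and 4.2 hold, and let $\mu_0=0$. Every run converging to $x^*$ satisfies*

$$N(\epsilon)=O\big(\epsilon^{-2(d-q)/(3d)}+|\log\epsilon|\big). \tag{4.5}$$

*Under (2.3), the same bound holds for $K(\epsilon)$. If, in addition, Assumption 3.1 holds and the run is a valley run, then*

$$\|x_k-x^*\|\asymp k^{-3/(2(d-q))}. \tag{4.6}$$

**Proof.** Discard the finitely many iterations before the run remains in $\mathcal U$. Since $\|g_k\|\lesssim\delta_k^d\le\delta_k^{2+\chi}$, Lemma 4.2 and Assumption 4.2 give

$$\sigma_{k+1}\le\gamma_0\sigma_k\ \text{ if }\sigma_k\ge\kappa_*\delta_k^\chi,\qquad\sigma_{k+1}\le\gamma_2\kappa_*\delta_k^\chi\ \text{ otherwise}. \tag{4.7}$$

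Call iteration $k$ *heavy* if $\gamma_0\sigma_k\ge\gamma_2\kappa_*\delta_k^\chi$. Because $\delta_k$ is non-increasing, induction with (4.7) shows that $\sigma_j\le\gamma_0\sigma_k$ for all $j>k$ when $k$ is heavy. A heavy iteration with $\|F_k\|>\epsilon$ has $\sigma_k\ge\epsilon^{\chi/d}$. There are thus $O(|\log\epsilon|)$ such iterations.

At any other successful iteration, $\sigma_k\lesssim\delta_k^\chi$, and (4.2) gives

$$\|F_{k+1}\|\le\big(1-c\|F_k\|^{\beta/d}\big)\|F_k\| \tag{4.8}$$

for some $c>0$. If $\beta=0$, this is a contraction. If $\beta>0$, it increases $\|F_k\|^{-\beta/d}$ by at least $c\beta/d$. This proves (4.5), and (2.4) transfers the bound to $K(\epsilon)$.

Under the additional hypotheses, Theorem 3.6 gives $K(\epsilon)\asymp\epsilon^{-\beta/d}$. Since $\|F_k\|>\epsilon$ exactly when $k<K(\epsilon)$, we have $\delta_k\asymp k^{-1/\beta}$. Lemma 3.5 then yields (4.6). □

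### 4.3 Regularisation bounded away from zero

Suppose now that

$$\mu_0>0,\qquad\text{or}\qquad\sigma_k\ge\sigma_{\min}>0\ \text{ for all }k. \tag{4.9}$$

In the first case $\mu_k/\|F_k\|\ge\min[\gamma_3,\mu_0/\|F_k\|]$. Either condition therefore implies $\hat\sigma_k\gtrsim1$ near $x^*$. Although $\mu_k$ tends to zero, it acts as a lower bound on the weight.

**Theorem 4.4** *Let Assumptions 2.1 and 4.1 and condition (4.9) hold, with $d\ge3$. Every run converging to $x^*$ satisfies $N(\epsilon)=O(\epsilon^{-(d-2)/d})$, and every valley run satisfies*

$$N(\epsilon)\asymp\epsilon^{-(d-2)/d}.$$

*Under (2.3), valley runs have $\|x_k-x^*\|\asymp k^{-1/(d-2)}$.*

**Proof.** The upper bound is the standard Łojasiewicz argument. After the first success $\hat\sigma_k\le\sigma_{\max}+\gamma_3$, so (4.2) gives (4.8) with $d-2$ in place of $\beta$.

For the lower bound, (4.3) gives $\|p_k\|\lesssim\delta_k^{d-1}$. In $\mathcal V$ this is $O(\|\xi_k\|^{5/3})$, because $(d-\frac12)(d-1)/d\ge\frac53$. Hence (3.5) holds and Lemma 3.5 applies. Each term in (3.6) is $O(\epsilon^{(d-1)/d})$, so $|\mathcal S_\epsilon|\gtrsim\epsilon^{-(d-2)/d}$. The last claim follows as in Theorem 4.3. □

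This theorem does not require a curved valley. If $q=d\ge3$ and $\sigma_k$ is reduced by a fixed factor, choosing $\mu_0>0$ turns linear convergence into sublinear convergence on valley runs.

### 4.4 Typical starting points

We next show that valley runs are the usual ones when steps are exact.

**Theorem 4.5** *Let Assumption 2.1 hold with $d\ge3$. Suppose that each $p_k$ minimizes $m_k$, that (2.3) holds, and that Assumption 3.1 or condition (4.9) holds. Fix the constants of the algorithm, including $\sigma_0$ and $\mu_0$. Then, for almost every $\hat x=(\hat\xi,\hat y)$, the run started at $x^*+h\hat x$ is a valley run for all sufficiently small $h>0$.*

**Proof.** Assume that $\hat\xi\ne0$. Constants in this proof may depend on $\hat x$ but not on $h$.

*Reaching the valley.* We show that there is an index $k_0$, bounded independently of $h$, such that $x_{k_0}=O(h)$ and

$$\|\xi_{k_0}\|\asymp h,\qquad\|F_{k_0}\|\lesssim h^d. \tag{4.10}$$

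Fix $k_1$ with $(3/2)^{k_1-1}\ge d$. Consider $k<k_1$ such that all earlier iterations were successful, $\|x_k\|\lesssim h$ and $\|\xi_k\|\asymp h$. If $e_k<r_k$, then (4.10) holds with $k_0=k$.

Otherwise, (2.1) and (2.5) give $\Delta_k\gtrsim\|F_k\|\gtrsim h^d$. Since $\sigma_k\gtrsim1$ by (2.3), the bounds (4.3) give

$$\|p_k\|^2\lesssim h^{d+1}+\|F_k\|^2=o(\Delta_k).$$

The iteration is therefore successful by (2.2). Comparison with the step $(0,-w_k)$, together with (2.2), shows that

$$m_k(p_k)+\|F_{k+1}\|\lesssim h^d+\|F_k\|^2+\sqrt{\mu_k}\,\|F_k\|. \tag{4.11}$$

For $k\ge1$ the right-hand side is $O(h^d+\|F_k\|^{3/2})$. Thus (4.10) is reached by iteration $k_1$, provided that the relation $\|\xi_k\|\asymp h$ persists.

To check that it does, note that $\|t_k\|\lesssim h^2+\|F_k\|/\nu_k$ by (4.3). If $\mu_0>0$, then (4.1) gives $\|F_k\|/\nu_k\le\|F_k\|m_k(p_k)/\mu_k$. This is $O(h^2)$ for $k=0$ and $O(h^{3/2})$ for $k\ge1$, so all these $t_k$ are $o(h)$.

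If $\mu_0=0$, then $\|F_1\|\lesssim h^2$ by (4.11), and $t_k=O(h^2)$ for $k\ge1$. For the first step, substitute $t=h\hat t$ and $u=-w_0+h^2\hat u$. Since $w_0=h\hat y+O(h^2)$ and $d\ge3$, the convex functions $m_0/h^2$ of $(\hat t,\hat u)$ converge locally uniformly to

$$\big\|\partial_\xi\partial_wG(0)[\hat t,\hat y]-\tfrac12\partial_w^2G(0)[\hat y,\hat y]+A(0)\hat u\big\|+\sigma_0\big(\|\hat t\|^2+\|\hat y\|^2\big).$$

This coercive function has a unique minimizer, by strict convexity of $\|\hat t\|^2$ and the full column rank of $A(0)$. The first component $\tau(\hat y)$ of the minimizer is continuous in $\hat y$ and independent of $\hat\xi$. By convexity the minimizers converge, so

$$\xi_1=h\big(\hat\xi+\tau(\hat y)\big)+o(h).$$

Excluding the null set $\{\hat\xi=-\tau(\hat y)\}$ completes the proof of (4.10).

*Staying in the valley.* By (4.10), $x_{k_0}\in\mathcal V$, $H_{k_0}\lesssim1$, and $\delta_k\lesssim h$ for $k\ge k_0$. Suppose that $x_{k_0},\dots,x_k\in\mathcal U$. Property (3.5) is available from Lemma 3.3 or from the proof of Theorem 4.4. Lemma 3.4 then shows that these iterates lie in $\mathcal V$ and have $H\asymp1$.

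We claim that $\|p_k\|\lesssim\delta_k$. Under (4.9) this follows from (4.3). Otherwise $\mu_0=0$. In that case, by (4.2) and (3.5), a successful iteration $j<k$ with $\sigma_j\le\delta_j^{d-2}$ reduces $H$ by a fixed factor. As $H\asymp1$, only boundedly many consecutive successful iterations can be of this type. Together with (2.3), the monotonicity of $\delta_j$ and $\sigma_{k_0}\gtrsim1$, this gives $\sigma_k\gtrsim\delta_k^{d-2}$. The claim again follows from (4.3).

Hence $\|x_{k+1}\|\lesssim\delta_k\lesssim h$, uniformly in $k$. For small $h$, induction keeps all later iterates in $\mathcal U\cap\mathcal V$. Since $\sigma_k$ is bounded, infinitely many iterations are successful. Finally, (3.1) and Lemma 2.1 force $\delta_k\to0$, and so $x_k\to x^*$. □

## 5 The asymptotic constant

Bellavia et al. (2010, §2) expected a small acceptance threshold to improve efficiency. Theorem 3.6 shows that it cannot improve the exponent. We now determine its effect on the constant, in the following setting.

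**Assumption 5.1** *The corank is one, $q<d$, $\mu_0=0$ and Assumption 4.1 holds. The run is a valley run, with $\sigma_{k+1}=\gamma_0\sigma_k$ at very successful iterations for some $\gamma_0\in(0,1)$.*

**Lemma 5.1** *Under Assumption 5.1, for large $k$,*

$$e_k^2\lesssim\delta_k^{2d+\beta},\qquad\sigma_k\asymp\delta_k^\chi,\qquad|t_k|\lesssim\delta_k^{1+\beta}.$$

*Moreover, $\xi_{k+1}/\xi_k\to1$.*

**Proof.** Recall that $|\xi_k|\asymp\delta_k$, and let $Y_k=e_k^2/|\xi_k|^{2d+\beta}$. At a successful iteration, (3.1) gives

$$e_{k+1}^2\le(1-\kappa_e)e_k^2+r_k^2-r_{k+1}^2. \tag{5.1}$$

We claim that

$$r_k^2-r_{k+1}^2\lesssim|\xi_k|^{2d+\beta}\big(1+Y_k^{1/4}\big). \tag{5.2}$$

We may assume that $r_{k+1}<r_k$. Then $|\xi_{k+1}|\le(1+o(1))|\xi_k|$ and $r_k^2-r_{k+1}^2\lesssim|\xi_k|^{2d-1}|t_k|$. The proof of (3.4) still applies, because the sum in (3.3) stays positive on a neighbourhood of $[-1,1]$. Writing $\omega=|t_k|/|\xi_k|^{1+\beta}$, we obtain $\omega^4\lesssim Y_k+\omega$ from (3.4) and (5.1). Thus $\omega\lesssim1+Y_k^{1/4}$, which proves (5.2).

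By (5.1), (5.2) and (3.5), late successful iterations satisfy

$$Y_{k+1}\le(1-\kappa_e/2)Y_k+C\big(1+Y_k^{1/4}\big).$$

So $Y_k$ is bounded. At these iterations we then have

$$\eta_1\|F_k\|\Delta_k\le e_k^2+r_k^2-r_{k+1}^2\lesssim\delta_k^{2d+\beta},$$

and (4.2) yields $\sigma_k\gtrsim\delta_k^\chi$. This extends to all large $k$, since $\sigma_k$ is at least $\gamma_0$ times its value at the preceding success.

The bound on $t_k$ now follows from (4.3), and gives $\xi_{k+1}/\xi_k\to1$. As $e_k=o(r_k)$, we also have $\delta_{k+1}/\delta_k\to1$. Then (4.7) shows that $\sigma_k/\delta_k^\chi$ is bounded above. □

After a reflection, we may suppose that $\xi_k>0$ for large $k$. Define $a,b>0$ by $r(\xi)\sim a|\xi|^d$ and $\|P(\xi)\|=b|\xi|^q$. Put

$$\Lambda=\left(\frac{4da^2}{q^2(q-1)^2b^2}\right)^{1/3},\qquad s=r'(\xi),\qquad\ell_*=\Lambda\xi^{1+\beta},\qquad W=rs\ell_*\asymp\delta^{2d+\beta}.$$

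The constant $\Lambda$ is chosen so that

$$\big(\tfrac12q(q-1)b\,\xi^{q-2}\ell_*^2\big)^2\sim W. \tag{5.3}$$

We rescale the step and the height by setting $T=s/(2\sigma\ell_*)$ and $X=e^2/W$. Lemma 5.1 gives $T_k\asymp1$ and $X_k\lesssim1$. In these variables the limiting iteration does not depend on $F$.

**Lemma 5.2** *Under Assumption 5.1, as $k\to\infty$,*

$$t_k=-(T_k+o(1))\,\ell_*(\xi_k),\qquad\rho_k=\frac{X_k+2T_k-T_k^4}{X_k+T_k}+o(1).$$

*At successful iterations, $X_{k+1}=T_k^4+o(1)$.*

**Proof.** Lemmas 5.1 and 3.2 give $\|w\|^2+\|u\|^2\lesssim W$. Let $A^0=A(\xi,\psi(\xi))$, whose range is orthogonal to $\varphi$. Expanding (2.8) about the valley floor yields

$$R=\varphi+\varphi't+A^0(w+u)+o(\delta^{d+\beta}). \tag{5.4}$$

In particular $R=\varphi+o(\delta^d)$. By (4.1), $J^TR+2\sigma\|R\|p=\|R\|v$. Multiplying by $Z^T$ and using $\langle\varphi,\varphi'\rangle=rs$, we find that $Z^Tp=-(1+o(1))s/(2\sigma)$. Since $\|u\|=o(\ell_*)$, this proves the formula for $t$ and shows that $\|p\|\sim T\ell_*$.

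The computation in (4.4) applies here and gives $(A^0)^TR=O(\delta^{2d-1})$. Multiplying (5.4) by $(A^0)^T$, we obtain $w+u=O(\delta^{d+\beta})=o(W^{1/2})$. Therefore

$$\|R\|^2=r^2+2rst+o(W)=r^2-2TW+o(W).$$

We also have $\|F\|^2=r^2+XW$, $\|F\|+\|R\|\sim2r$ and $2r\sigma\|p\|^2\sim TW$. Hence

$$2r\Delta=(X+T+o(1))W.$$

At the trial point, $w^+=-\Psi+o(W^{1/2})$. Since $t=o(\xi)$, relations (2.5), (2.6) and (5.3) give $(e^+)^2=(T^4+o(1))W$. Moreover $(r^+)^2=r^2-2TW+o(W)$. Thus

$$2r\big(\|F\|-\|F^+\|\big)=(X+2T-T^4+o(1))W.$$

The remaining claims follow, as $W_{k+1}/W_k\to1$. □

**Theorem 5.3** *Let Assumptions 2.1 and 5.1 hold, and put $I(\epsilon)=(a/\epsilon)^{\beta/d}/(\beta\Lambda)$. Then*

$$\left(\frac{\eta_1}{2-\eta_1}\right)^{1/3}\le\liminf_{\epsilon\to0}\frac{N(\epsilon)}{I(\epsilon)}\le\limsup_{\epsilon\to0}\frac{N(\epsilon)}{I(\epsilon)}\le\gamma_2\left(\frac{1-(1-\eta_2)\gamma_0^4}{2-\eta_2}\right)^{1/3}.$$

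**Proof.** By Lemma 5.2, successful iterations satisfy

$$T_k^4\le(1-\eta_1)X_k+(2-\eta_1)T_k+o(1).$$

Let $\bar T$ be the upper limit of $T_k$ over these iterations. Then $\limsup X_k=\bar T^4$, and so

$$\bar T^3\le(2-\eta_1)/\eta_1. \tag{5.5}$$

Next, $\sigma_k$ is at least $\gamma_0$ times its value at the preceding success. Lemma 5.2 therefore gives $X_k\ge\gamma_0^4T_k^4-o(1)$. Define $T_*$ by

$$T_*^3=\frac{2-\eta_2}{1-(1-\eta_2)\gamma_0^4},$$

and fix $T'<T_*$. By the formula for $\rho_k$, every late iteration with $T_k\le T'$ is very successful, and so multiplies $T_k$ by $1/\gamma_0+o(1)$. Every iteration multiplies $T_k$ by at least $1/\gamma_2-o(1)$. Since $T'$ is arbitrary,

$$\liminf_{k\to\infty}T_k\ge T_*/\gamma_2. \tag{5.6}$$

Finally, each successful iteration increases $\xi_k^{-\beta}$ by $\beta\Lambda T_k+o(1)$, and $\xi_{K(\epsilon)}\sim(\epsilon/a)^{1/d}$. The sum of $T_k$ over the first $N(\epsilon)$ successful iterations is thus asymptotic to $I(\epsilon)$. The result follows from (5.5) and (5.6). □

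For the system (1.4), $I(\epsilon)=\frac12\,3^{2/3}\epsilon^{-2/9}$. With $\eta_1=0.1$, $\eta_2=0.9$, $\gamma_0=\frac12$ and $\gamma_2=2$, the ratio $N/I$ eventually lies between $0.37$ and $1.94$ for every system covered by the theorem.

If $\eta_1,\eta_2\to\eta$ and $\gamma_0,\gamma_2\to1$, both bounds tend to $(\eta/(2-\eta))^{1/3}$. The lower bound is therefore sharp for each $\eta_1$. Small thresholds combined with gentle updates reduce the constant in proportion to $\eta^{1/3}$.

## 6 Conclusions and perspectives

We have determined how fast the RER algorithm follows the valley leading to a corank-one root of finite order. With accurate steps, $\mu_0=0$ and a weight that is free to decrease geometrically, it improves on the Łojasiewicz rate whenever $d\ge3$. When $q<d$, it attains the best exponent open to any instance of the algorithm on valley runs. A positive $\mu_0$, or a lower bound on $\sigma_k$, removes this gain. The same exponents hold in higher corank under Assumptions 2.1 and 3.1.

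Several questions remain. Our analysis does not cover roots at which the reduced residual vanishes to different orders in different directions. Lemma 4.2 uses $\eta_2<1$, so the improved upper bound is not established for Nesterov's original test $\rho_k\ge1$. It would also be useful to know which exponents can be reached with curved steps such as those of Transtrum et al. (2011) and Brooks (2023), to which Theorem 3.6 need not apply. All our results are asymptotic and assume exact arithmetic, and we have not tested numerically how soon these rates appear.
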